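# When Does a Factored Covariance Keep Learning?

Claude

*Autonomous unpublished manuscript*

## Abstract

Factored AROMA (Crammer & Chechik, 2012) learns a matrix model with step sizes taken from a Kronecker product of two covariance matrices, each updated through the other. We ask whether it reaches the minimum of its training loss. For finite training sets with noisy labels we give a complete answer, and it depends only on the linear span of the examples. The span determines a function $\tau(t)$, and the algorithm converges almost surely if and only if $\tau$ is unbounded. We compute $\tau$ for every sparsity pattern. On one $4\times4$ pattern the excess loss is $(\log\log t)^{-\Theta(1)}$, every deeper iterated logarithm also occurs, and on the triangular $3\times3$ pattern the minimum is never approached. On a separable set of four triplets the algorithm can err on 49% of the rounds forever. The main tool is a comparison lemma: reweighting the data by bounded factors, which may vary arbitrarily in time, changes the covariance only by a bounded factor. The lemma also yields a small modification of the algorithm that converges at a polynomial rate on every finite training set.

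## 1. Introduction

Second-order online algorithms such as AROW (Crammer et al., 2009) use a covariance matrix as their learning rate. In each direction that the updates keep visiting, the variance after $t$ rounds is of order $1/t$. Steps of this size only barely add up to infinity, so an approximate covariance has little room for error.

For an $m\times n$ model the full covariance is too large to store. The f-AROMA algorithm of Crammer & Chechik (2012) replaces it by the Kronecker product of a row factor and a column factor. Similar coupled updates appear in the flip-flop estimator (Dutilleul, 1999) and in KL-Shampoo (Lin et al., 2025). The variance of an entry is now a product of two numbers, and both can be driven down by examples that do not involve that entry. The algorithm may therefore become certain about a weight before it has learned it.

In this paper we determine when this happens. Existing guarantees do not settle the matter. The mistake bound of Crammer & Chechik is for a variant with a different mean update, and it is stated in terms of the final factors, whose growth is the unknown here. Regret bounds for Shampoo (Gupta et al., 2018) concern uncoupled factors raised to fractional powers.

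The closest results concern a differential equation. With a fixed data distribution, the continuous limit of the factor updates is a gradient flow whose asymptotics were found by Haiden et al. (2017; 2018). Hirai & Sakabe (2024) relate the leading order of such scaling dynamics to the Dulmage–Mendelsohn decomposition. These works have constant coefficients and no mean matrix. In f-AROMA the mean decides which examples update the covariance, so the coefficients can change by constant factors at any time. We first extend the asymptotics to this situation, and then use them to obtain upper and lower bounds on the loss.

**Notation:** We write $\langle X,Y\rangle=\mathrm{Tr}(X^\top Y)$, $|X|$ for the Frobenius norm, and $E_{ij}$ for the matrix units. The letters $c,C$ denote positive constants that do not depend on time. Unless stated otherwise, they may depend on the data and on the run. The relation $\asymp$ means equality up to such constants, in the positive semidefinite order for matrices. We write $\log_k$ for the $k$-fold iterated logarithm, with $\log_0t=t$. A *monomial* is a finite product of real powers of the functions $\log_kt$.

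## 2. Problem Setting

A triplet $(\mathbf q,\mathbf p^+,\mathbf p^-)$ is represented by the matrix $X=\mathbf q\mathbf p^\top\in\mathbb R^{m\times n}$, where $\mathbf p=\mathbf p^+-\mathbf p^-$. A *training set* is a finite set $\mathcal T$ of nonzero matrices of this form, with positive probabilities $\mu(X)$. Its span is denoted by $\mathcal X$. The loss and the excess loss are

$$L(W)=\tfrac12\sum_{X\in\mathcal T}\mu(X)\,(1-\langle W,X\rangle)_+^2,\qquad \Delta(W)=L(W)-\min L. \tag{1}$$

The algorithm has a parameter $r>0$ and starts from $W_0=0$, $\Lambda_0=I_m$, $\Omega_0=I_n$. The variance in direction $X$ after $t$ rounds is $v_t(X)=\langle X,\Lambda_tX\Omega_t\rangle$. On round $t$ an example $X_t$ is drawn independently from $\mu$. If $\langle W_{t-1},X_t\rangle\ge1$, nothing changes. Otherwise

$$W_t=W_{t-1}+\frac{(1-\langle W_{t-1},X_t\rangle)_+}{r+v_{t-1}(X_t)}\,\Lambda_{t-1}X_t\Omega_{t-1}, \tag{2}$$

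$$\Lambda_t^{-1}=\Lambda_{t-1}^{-1}+\frac{X_t\Omega_{t-1}X_t^\top}{nr},\qquad \Omega_t^{-1}=\Omega_{t-1}^{-1}+\frac{X_t^\top\Lambda_{t-1}X_t}{mr}. \tag{3}$$

These are equations (12)–(14) of Crammer & Chechik (2012), after applying the Woodbury identity.

We call the training set *noisy* if $X\in\mathcal T$ implies $-X\in\mathcal T$. This means that each comparison is reversed with some positive probability, however small. Then $L$ is strongly convex on $\mathcal X$ and has a unique minimizer $w^*$ there.

The minimizer is *interior* if $|\langle w^*,X\rangle|<1$ for all $X\in\mathcal T$. For example, this holds when raters choose $X$ over $-X$ with probability $(1+\langle V,X\rangle)/2$ for some matrix $V$. In particular it holds whenever the examples are linearly independent up to sign.

## 3. The Covariance Flow

We first review the continuous version of (3). Let $Y_1,\dots,Y_d$ be an orthonormal basis of $\mathcal X$. The *reference flow* starts from identity matrices and solves

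$$n\dot A^\circ=\sum_lY_l(B^\circ)^{-1}Y_l^\top,\qquad m\dot B^\circ=\sum_lY_l^\top(A^\circ)^{-1}Y_l. \tag{4}$$

Put $\Lambda^\circ=(A^\circ)^{-1}$, $\Omega^\circ=(B^\circ)^{-1}$ and $v_t^\circ(Y)=\langle Y,\Lambda^\circ(t)Y\Omega^\circ(t)\rangle$. The slowest learning rate and its integral are

$$\eta(t)=\min_{Y\in\mathcal X,\ |Y|=1}v_t^\circ(Y),\qquad \tau(t)=\int_0^t\eta .$$

Both depend on $\mathcal X$ alone.

Equation (4) is the flow (1.7) of Haiden et al. (2017) for a quiver with two vertices, with metrics $B^\circ,\Lambda^\circ$ and masses $m,n$. Their second main theorem, with the balancing condition of their weight filtration, gives the following statement.

*There are bases of $\mathbb C^m$ and $\mathbb C^n$, and monomials $a_i,b_j$ with $\prod_ia_i^n\prod_jb_j^m=1$, such that the Hermitian forms $\Lambda^\circ(t)$ and $B^\circ(t)$ have diagonal entries $O(a_i(t))$ and $O(b_j(t))$ in these bases.*

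We use it only through the next lemma.

**Lemma 1** *The following hold for large $t$.*

*(i) $\eta(2t)\asymp\eta(t)$, and either $\tau(t)\asymp\log t$ or $\tau(t)=o(\log t)$.*

*(ii) There is a nonzero subspace $\mathcal S\subseteq\mathcal X$ on which $v_t^\circ(Y)\le C\eta(t)|Y|^2$. On any complement of $\mathcal S$ in $\mathcal X$, $v_t^\circ(Y)/\eta(t)\to\infty$ uniformly over unit vectors.*

*(iii) Let $\mathcal J=\{Y\in\mathcal X:\int_0^\infty v_t^\circ(Y)\,dt<\infty\}$. Then $v_t^\circ(Y)\ge c\rho(t)\,\mathrm{dist}(Y,\mathcal J)^2$ on $\mathcal X$, for some non-integrable monomial $\rho$.*

**Proof:** Normalize the two forms by $\mathrm{diag}(a_i)$ and $\mathrm{diag}(b_j)$. Their eigenvalues are then bounded above. The flow conserves $(\det\Lambda^\circ)^n(\det B^\circ)^m$, so they are also bounded below. Hence $v_t^\circ(Y)\asymp\sum_l\rho_l(t)N_l(Y)^2$, for seminorms $N_l$ and monomials with $\rho_{l+1}=o(\rho_l)$.

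Let $b$ be the first index for which $N_1,\dots,N_b$ have trivial common kernel in $\mathcal X$. Let $\mathcal S$ be the common kernel of $N_1,\dots,N_{b-1}$ in $\mathcal X$. Then $\eta\asymp\rho_b$ and (ii) holds. The space $\mathcal J$ is the common kernel of those $N_l$ whose $\rho_l$ is not integrable, which gives (iii).

Finally, $\eta\le m\frac{d}{dt}\log\det B^\circ$ and $B^\circ=O(t)$, so $\tau=O(\log t)$. The monomial $\rho_b$ is therefore either $1/t$ or $o(1/t)$. ■

## 4. Learning Depends Only on the Span

We group rounds into epochs. Epoch $s$ consists of the rounds $s^3<t\le(s+1)^3$, and its length is $T_s\asymp s^2$.

### 4.1. The Covariance

Consider any sequence of updates (3), at most two per round, with matrices from a bounded subset of $\mathcal X$. We say that it *excites* $\mathcal X$ if for all large $s$

$$\sum_{\text{updates in epoch }s}\langle X,Y\rangle^2\ \ge\ c\,T_s|Y|^2\qquad\text{for all }Y\in\mathcal X .$$

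**Theorem 2** *If the updates excite $\mathcal X$, then $\Lambda_t\asymp\Lambda^\circ(t)$ and $\Omega_t\asymp\Omega^\circ(t)$.*

The theorem involves no randomness, and the frequencies of the examples need not converge. For a full covariance such a statement is immediate, since more data always means less variance. For (3) this monotonicity fails, because shrinking one factor slows the shrinking of the other.

The proof rests on a comparison lemma. Call a pair of locally Lipschitz positive definite curves $A(t),B(t)$, $t\ge t_0$, an *approximate flow* driven by finitely supported measures $\nu_t$ if, for almost every $t$,

$$n\dot A=\int XB^{-1}X^\top d\nu_t+E,\qquad m\dot B=\int X^\top A^{-1}X\,d\nu_t+F. \tag{5}$$

Here $\pm E\preceq\epsilon(t)A$ and $\pm F\preceq\epsilon(t)B$ for an integrable function $\epsilon$. The *data form* of the flow is $D_t(Y)=\int\langle X,Y\rangle^2d\nu_t$.

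**Lemma 3** *Let $(A,B)$ and $(\tilde A,\tilde B)$ be approximate flows with $K^{-1}\tilde D_t\le D_t\le K\tilde D_t$ for all $t$. Then $A\asymp\tilde A$ and $B\asymp\tilde B$. The constant depends only on $m,n,K$, the integrals of the errors, and the ratios at time $t_0$. For exact flows with the same initial values it is at most $K^{2mn/(m+n)}$.*

For a common, constant data form this follows from the monotonicity principle of Haiden et al. (2018, Propositions 3.6 and 3.8). For $K>1$ the difference between the two equations need not be integrable, and a maximum principle for the top eigenvalue is not available. We instead bound all partial sums of the relative log-eigenvalues by a concave curve, in the spirit of Lovász & Simonovits (1990).

**Proof:** At each time choose an $\tilde A$-orthonormal basis $(f_i)$ and a $\tilde B$-orthonormal basis $(g_j)$ with

$$Af_i=e^{x_i}\tilde Af_i,\qquad Bg_j=e^{-y_j}\tilde Bg_j,$$

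where the $x_i$ and the $y_j$ are sorted. These numbers are locally Lipschitz in $t$. By first-order perturbation theory, for almost every $t$ the bases can be chosen so that

$$\dot x_i=f_i^\top\big(e^{-x_i}\dot A-\dot{\tilde A}\big)f_i,\qquad -\dot y_j=g_j^\top\big(e^{y_j}\dot B-\dot{\tilde B}\big)g_j .$$

(In a multiple eigenspace, diagonalize the form in parentheses.) We have $A^{-1}=\sum e^{-x_i}f_if_i^\top$ and $B^{-1}=\sum e^{y_j}g_jg_j^\top$. The same formulas without the exponentials give $\tilde A^{-1}$ and $\tilde B^{-1}$. Substituting in (5) gives, up to errors of size at most $\epsilon+\tilde\epsilon$,

$$n\dot x_i=\sum_j\phi_{ij},\qquad m\dot y_j=-\sum_i\phi_{ij},\qquad \phi_{ij}=e^{y_j-x_i}D_t(f_ig_j^\top)-\tilde D_t(f_ig_j^\top). \tag{6}$$

By assumption, $\phi_{ij}\le0$ if $x_i-y_j\ge\log K$, and $\phi_{ij}\ge0$ if $y_j-x_i\ge\log K$.

Regard the $x_i$ and $y_j$ as $m+n$ points $z_a$ on a line. Give mass $\alpha_a=n$ to each $x_i$ and mass $\alpha_a=m$ to each $y_j$, so that the total mass is $2mn$. With $\kappa=\log K/(m+n)$, define

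$$\Psi(t)=\max_S\Big\{\sum_{a\in S}\alpha_az_a-\kappa\,\alpha(S)\big(2mn-\alpha(S)\big)\Big\},$$

where $S$ ranges over all sets of points. Let $S$ attain the maximum, and take $a\in S$ and $b\notin S$. Comparing $S$ with $S\setminus\{a\}$ and with $S\cup\{b\}$ gives

$$z_a\ge\kappa\big(2mn-2\alpha(S)+\alpha_a\big),\qquad z_b\le\kappa\big(2mn-2\alpha(S)-\alpha_b\big).$$

Hence $z_a-z_b\ge\log K$ whenever one of the two points is an $x_i$ and the other is a $y_j$.

Now sum (6) over $S$. The terms with both points in $S$ cancel. Each term with exactly one point in $S$ is non-positive, by the gap just proved. Thus $\dot\Psi\le(m+n)(\epsilon+\tilde\epsilon)$ almost everywhere, and $\Psi$ is bounded above. Taking $S=\{a\}$ gives $z_a\le\Psi/\alpha_a+2mn\kappa$. Exchanging the two flows gives the lower bound. For exact flows with equal initial values, $\Psi\equiv0$. ■

**Proof:** (of Theorem 2) We start with the log-determinant estimate of Crammer & Chechik (2012, Lemma 3). By concavity, an update with $X$ raises $\log\det\Omega^{-1}$ by at least $v(X)/(mr)$, where $v$ is the variance after the update. Variances decrease with time and $\Omega_t^{-1}=O(t)$. So the sum of $v_t(X)$ over all updates up to round $t$ is $O(\log t)$.

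Let $G_t$ be the symmetric operator on $\mathcal X$ with quadratic form $v_t$. By excitation, the last sum is at least $ct\,\mathrm{Tr}\,G_t$ for large $t$. Also, $X\Omega X^\top\preceq v(X)\Lambda^{-1}$, and similarly for the other factor, so one update changes each factor by a ratio $1+O(v(X))$. Therefore

$$\|G_t\|=O\Big(\frac{\log t}{t}\Big),\qquad \Lambda_t,\Omega_t,G_t\ \text{ vary by a ratio }\ 1+O\Big(\frac{\log s}{s}\Big)\ \text{ within epoch }s. \tag{7}$$

Interpolate $\Lambda^{-1}$ and $\Omega^{-1}$ linearly between the ends of epochs. During epoch $s$, let $\nu_t$ put weight $1/(rT_s)$ on each update of that epoch. By (7), equation (5) holds with $\epsilon(t)=O(t^{-4/3}\log^2t)$, which is integrable. By excitation and boundedness, $D_t(Y)$ is comparable to the squared norm of the projection of $Y$ on $\mathcal X$. This is the data form of (4), so Lemma 3 applies. ■

### 4.2. The Mean

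We can now state the main result.

**Theorem 4** *On a noisy training set, $\Delta(W_t)\to0$ almost surely if and only if $\tau$ is unbounded. More precisely:*

*(a) Almost surely $\Delta(W_t)\le Ce^{-c\tau(t)}$.*

*(b) If $\tau(t)=o(\log t)$ and the minimizer is interior, then almost surely $\Delta(W_t)\ge ce^{-C\tau(t)}$ for all large $t$.*

*(c) If $\tau$ is bounded, then $\Delta(W_t)$ has a positive limit with positive probability.*

Whether f-AROMA learns thus does not depend on $r$, on the sampling probabilities or on the noise level. By Lemma 1(i), the only case that (b) leaves out for an interior minimizer is $\tau\asymp\log t$, where (a) gives a polynomial rate. In all other cases the excess loss is $e^{-\Theta(\tau(t))}$ up to constant factors. For an interior minimizer and bounded $\tau$, failure has probability one.

The proof uses two lemmas. Cut each epoch into consecutive pairs of rounds, ignoring its last round. Call the sequence of examples *regular from $s_0$* if, in every epoch $s\ge s_0$, each pair $(X,X')$ has frequency within $s^{-1/2}$ of $\mu(X)\mu(X')$. By Hoeffding's inequality this has probability $1-O(e^{-3s_0})$. So almost every sequence is regular from some $s_0$.

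On a noisy set, a regular sequence excites $\mathcal X$. Indeed, each occurrence of the pair $(X,-X)$ causes an update, since if $X$ is skipped then $-X$ is not.

Let $w_t$ be the projection of $W_t$ on $\mathcal X$, and put

$$\bar w_s=w_{s^3},\qquad M_s=\frac{T_s}{r}G_{s^3},\qquad \tau_s=\tau(s^3),\qquad d_s=\tau_{s+1}-\tau_s\asymp T_s\,\eta(s^3).$$

The *linear variant* of the algorithm updates on every round, with the positive parts dropped from (1) and (2).

**Lemma 5** *For a regular sequence on which (7) holds,*

$$\bar w_{s+1}=\bar w_s-M_s\nabla L(\bar w_s)+O(s^{-4/3})\sqrt{L(\bar w_s)}, \tag{8}$$

$$L(\bar w_{s+1})\le L(\bar w_s)-\langle\nabla L(\bar w_s),M_s\nabla L(\bar w_s)\rangle+O(s^{-4/3})L(\bar w_s). \tag{9}$$

*Consequently $L(\bar w_s)$ converges, the inner products in (9) are summable, and $w_t$ moves by $O(\log s/s)$ within epoch $s$. The same holds for the linear variant, also when the target value $1$ is replaced by $0$.*

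**Proof:** Let $\ell=O(\sqrt{L(\bar w_s)})$ be the largest absolute residual over $\mathcal T$ at the start of the epoch. One round moves $w_t$ by $O(s^{-3}\log s)$ times the current largest residual. So the residuals stay $O(\ell)$ during the epoch, and $w_t$ moves by $O(\ell\log s/s)$.

In the sum of the steps (2), replace $w_{t-1}$ and $G_{t-1}$ by their initial values, and the denominator by $r$. This costs $O(\ell s^{-2}\log^2s)$. Replacing the empirical frequencies by $\mu$ costs $O(\ell s^{-3/2}\log s)$. This proves (8).

Since $\nabla L$ is Lipschitz and $|\nabla L|=O(\sqrt L)$, (9) follows. The consequences hold because $\sum s^{-4/3}<\infty$. The argument for the variants is identical. ■

Call a sequence $u_s$ *negligible* if $e^{K\tau_s}u_s\to0$ for every $K$.

**Lemma 6** *Suppose that $\tau(t)=o(\log t)$ and that the updates excite $\mathcal X$. Let $H$ be positive definite on $\mathcal X$, and let $(u_s)_{s\ge s_1}$ be a bounded sequence with*

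$$u_{s+1}=u_s-HM_su_s+O(s^{-4/3}).$$

*Then either $u_s$ is negligible, or $|u_s|\ge ce^{-C\tau_s}$ for all large $s$. The second case holds if $u_{s_1}$ is a unit vector of $\mathcal S$ and $s_1$ is large enough in terms of the implied constants.*

**Proof:** We use an invariant cone. Let $\|u\|^2=\langle u,H^{-1}u\rangle$. Write $u_s=a_s+b_s$, where $a_s\in\mathcal S$ and $b_s$ is orthogonal to $\mathcal S$ for this norm. By Theorem 2 and Lemma 1(ii), there are a constant $\beta$ and numbers $K_s\to\infty$ with

$$\langle a_s,M_sa_s\rangle\le\beta d_s\|a_s\|^2,\qquad \langle b_s,M_sb_s\rangle\ge K_sd_s\|b_s\|^2 .$$

Also $d_s=O(\log s/s)$, by (7). Put $Q_s=\|a_s\|^2-\|b_s\|^2$. For large $s$,

$$Q_{s+1}=Q_s-2\langle a_s-b_s,M_s(a_s+b_s)\rangle+O(s^{-4/3})\ge(1-2\beta d_s)Q_s-Cs^{-4/3},$$

because the cross terms cancel. Let $\pi_s=\prod_{k<s}(1-2\beta d_k)$, with the product started at a fixed large index. Then $1\ge\pi_s\ge e^{-4\beta\tau_s}\ge s^{-1/6}$ for large $s$. Dividing by $\pi_{s+1}$ and summing gives

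$$Q_{s'}/\pi_{s'}\ge Q_s/\pi_s-C's^{-1/6}\qquad(s'\ge s).$$

If $Q_s>C's^{-1/6}$ for one large $s$, then $\|u_{s'}\|^2\ge c\pi_{s'}$ for all later $s'$, and the second case holds. This also proves the last assertion.

Otherwise $\|a_s\|^2\le\|b_s\|^2+C's^{-1/6}$ for all large $s$. For each fixed $K$ and all large $s$ we then have

$$\langle u_s,M_su_s\rangle\ge\tfrac12\langle b_s,M_sb_s\rangle-\langle a_s,M_sa_s\rangle\ge Kd_s\|u_s\|^2-O(d_ss^{-1/6}).$$

So $\|u_{s+1}\|^2\le e^{-2Kd_s}\|u_s\|^2+O(s^{-8/7})$. Since $e^{2K\tau_s}=s^{o(1)}$, the sequence $e^{2K\tau_s}\|u_s\|^2$ is bounded for every $K$. If $\tau$ is unbounded, this makes $u_s$ negligible. If $\tau$ is bounded, the same inequality shows that $\|u_s\|$ converges, and the two cases correspond to a zero and a positive limit. ■

**Proof:** (of Theorem 4) The equivalence follows from (a) and (c).

*Part (a).* Strong convexity gives $|\nabla L|^2\ge c\Delta$, and Theorem 2 gives $M_s\succeq cd_sI$. By (9),

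$$\Delta(\bar w_{s+1})\le e^{-cd_s}\Delta(\bar w_s)+Cs^{-4/3}.$$

As $\tau=O(\log t)$, we may decrease $c$ so that $e^{c\tau_{s+1}}=O(s^{1/6})$. Then $e^{c\tau_s}\Delta(\bar w_s)$ is bounded. The movement within an epoch is of smaller order.

*Part (b).* Since $\Delta(W_t)$ converges and is comparable to $|w_t-w^*|^2$, it suffices to consider the event $w_t\to w^*$. Near $w^*$ the loss is quadratic with a positive definite Hessian $H$. By (8), Lemma 6 applies to $u_s=H(\bar w_s-w^*)$. The movement within an epoch is $o(e^{-C\tau_s})$. It remains to show that $\bar w_s-w^*$ is negligible with probability zero.

If it is negligible, then every round after some time $t_0$ is an update, because $w^*$ is interior. There are countably many choices of $t_0$ and of the first $t_0$ examples. We may therefore fix them and prove the claim for the linear variant run from time $t_0$.

Choose a representative of each pair $\pm X$, and write $X_t=\sigma_tZ_t$ with $Z_t$ a representative and $\sigma_t=\pm1$. The covariances now depend only on the $Z_t$, and

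$$w_t=R_tw_{t-1}+\sigma_th_t,\qquad h_t=\frac{G_{t-1}Z_t}{r+v_{t-1}(Z_t)},\qquad R_ty=y-\langle Z_t,y\rangle h_t .$$

Each $R_t$ is invertible, since $\langle Z_t,h_t\rangle<1$. Let $P_t=R_t\cdots R_{t_0+1}$, and let $\mathcal N$ be the subspace of all $y$ for which $P_{s^3}y$ is negligible. It depends only on the $Z_t$.

First, $\mathcal N\ne\mathcal X$ almost surely. Choose $y$ so that $HP_{s_1^3}y$ is a unit vector of $\mathcal S$. By Lemma 5 with target $0$, the sequence $HP_{s^3}y$, $s\ge s_1$, satisfies the hypothesis of Lemma 6 with constants independent of $s_1$. For large $s_1$ it is therefore not negligible.

Second, let $y_t=P_t^{-1}h_t=r^{-1}P_{t-1}^{-1}G_{t-1}Z_t$. This is the image of a fresh example under an invertible map determined by the past. It avoids any proper subspace determined by the past with conditional probability at least $\mu_{\min}=\min_X\mu(X)$. Hence, almost surely, every tail of $(y_t)$ spans $\mathcal X$. In particular $y_t\notin\mathcal N$ for infinitely many $t$.

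We finish with the classical argument that a random series has no atoms. Condition on all the $Z_t$. The signs are then independent, and each value has probability at least $\mu_{\min}$. Let $\mathcal E$ be the set of sign sequences for which $\bar w_s-w^*$ is negligible, and let $\mathcal E_t$ be its image under flipping $\sigma_t$. The flip changes each later $w_{t'}$ by $\pm2P_{t'}y_t$. So $\mathcal E\cap\mathcal E_t=\emptyset$ whenever $y_t\notin\mathcal N$.

Approximate $\mathcal E$ to within probability $\delta$ by an event that depends on finitely many signs. For all large $t$ this gives $\Pr(\mathcal E\setminus\mathcal E_t)\le\delta+\delta/\mu_{\min}$. As $\delta$ is arbitrary, $\Pr(\mathcal E)=0$.

*Part (c).* The limit exists by Lemma 5. Suppose that it is zero almost surely. For $Y\in\mathcal J$, (8) and the Cauchy–Schwarz inequality give

$$|\langle Y,\bar w_{s+1}-\bar w_s\rangle|\le\langle Y,M_sY\rangle^{1/2}\langle\nabla L,M_s\nabla L\rangle^{1/2}+O(s^{-4/3}).$$

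Both inner products on the right are summable. So the projection of $\bar w_s$ on $\mathcal J$ moves by at most some $\delta(s_1)$ from epoch $s_1$ on, where $\delta(s_1)\to0$.

Let $\mu'$ be the uniform distribution on $\mathcal T$, with loss $L'$. Its minimizer is $0$, which is interior. Fix a sequence that is regular for $\mu'$. Keep its first $s_1^3$ rounds, and continue with any sequence that is regular for $\mu$ from $s_1$. All these spliced sequences excite $\mathcal X$ with the same constants, and their losses at the splice are uniformly bounded. One function $\delta$ therefore serves for all of them.

For large $s_1$ the spliced sequences have positive probability under $\mu$, so one of them has $w_t\to w^*$. Letting $s_1\to\infty$, we see that on every $\mu'$-regular sequence the projection of $\bar w_s$ on $\mathcal J$ tends to that of $w^*$. Negating all the examples preserves $\mu'$-regularity and negates $w_t$. This common limit is therefore $0$.

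On such a sequence, Lemma 1(iii) and the summability in (9) show that $\mathrm{dist}(\nabla L'(\bar w_s),\mathcal J)\to0$ along a subsequence. The iterates are bounded, so along this subsequence

$$L'(\bar w_s)-L'(0)\le\langle\nabla L'(\bar w_s),\bar w_s\rangle\to0 .$$

This contradicts part (b) for $\mu'$. ■

The diagonal algorithm of Crammer & Chechik behaves differently. Its update raises the inverse variance of entry $(i,j)$ by an amount comparable to $X_{ij}^2$. On a noisy set this gives $G_t\asymp I/t$, with the slow variation of $G_t$ required in (7). The proof of (a) then gives a polynomial rate for every span.

## 5. Sparse Data

With sparse features, only some query features ever occur together with a given object feature. A *pattern* is a nonempty set $\Gamma$ of matrix entries. In this section $\mathcal X$ is the space of all matrices supported on $\Gamma$. The results also hold for spaces that take this form after a change of row and column bases, because (5) is preserved by such changes.

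### 5.1. Computing the Rate

Attach a variable $\theta_i$ to each row and $\theta'_j$ to each column, and write $\theta(e)=\theta_i+\theta'_j$ for $e=(i,j)$. Initially all entries of $\Gamma$ are *open*. At level $k=1,2,\dots$, as long as open entries remain, let $\theta^k$ solve

$$\min\ \frac n2\sum_i\theta_i^2+\frac m2\sum_j\theta_j'^2\quad\text{subject to}\quad\theta(e)\ge1\ (e\text{ open}),\quad\theta(e)=0\ (e\text{ settled}). \tag{10}$$

Its Lagrange multipliers satisfy $n\theta_i=\sum_j\lambda_{ij}$ and $m\theta'_j=\sum_i\lambda_{ij}$. An open entry becomes *frozen*, and is removed, if $\theta^k(e)>1$. It becomes *settled* if $\lambda_e>0$ for some multiplier. Otherwise it stays open. The number of levels is the *depth* of the pattern.

This recursion is not new. Its first level is the weight grading of Haiden et al. (2017, Section 2), and the whole is a form of the recursive max-margin problem of Soudry et al. (2018). Lemma 3 lets us verify it directly, because we are free to choose the coefficients of the flow.

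**Proposition 7** *The recursion is well defined and finite. If some entry freezes, then $\tau$ is bounded. Otherwise $\tau(t)\asymp\log_kt$, where $k$ is the depth.*

**Proof:** By averaging, choose at each level a multiplier $\lambda^k$ that is positive on all newly settled entries. If the next program were infeasible, Motzkin's transposition theorem would give a matrix with zero row and column sums, supported on the settled and open entries, which is nonnegative and nonzero on the open ones. Adding a small multiple of it to $\lambda^k$ would settle another entry, a contradiction. The multipliers of the open constraints add up to twice the optimal value, which is positive. So every level settles an entry.

Let $\theta(t)=\sum_k\theta^k\log_kt$, and put $A=\mathrm{diag}(e^{\theta_i(t)})$ and $B=\mathrm{diag}(e^{\theta'_j(t)})$. Entry $e=(i,j)$ has variance $V_e(t)=1/(A_{ii}B_{jj})$. Write

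$$\rho_k=\frac{d}{dt}\log_kt=\frac1{\log_0t\cdots\log_{k-1}t}.$$

If $e$ settles at level $k$, then $V_e=\rho_k$. If $e$ freezes at level $k$, then $V_e$ is $\rho_{k-1}(\log_{k-1}t)^{-\theta^k(e)}$ times powers of deeper logarithms, and this is integrable.

Let $\nu_t$ put weight $\sum_l\lambda_e^l\rho_l/V_e$ on $E_e$ for each settled entry $e$. If $e$ settles at level $k$, this weight tends to $\lambda_e^k>0$. The multiplier equations say that $(A,B)$ solves (5) exactly. Now give every frozen entry a constant positive weight. This adds only an integrable error, and makes the data form comparable to that of (4) for large $t$. By Lemma 3, $\eta\asymp\min_eV_e$, and the claim follows. ■

**Corollary 8** *Consider a noisy training set with an interior minimizer that spans a pattern $\Gamma$, for instance $\{\pm E_e:e\in\Gamma\}$. The following hold almost surely.*

*(i) Let $m=n$ and let the bipartite graph $\Gamma$ be connected. The excess loss decays polynomially if and only if every entry lies on a perfect matching. If there is no perfect matching, it does not tend to zero.*

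*(ii) On the upper triangular $n\times n$ pattern, entry $(i,j)$ has variance $\asymp t^{-1}(\log t)^{-(j-i)}$. For $n\ge3$ the excess loss does not tend to zero.*

*(iii) Define zero-one matrices by $\Gamma_1=(1)$ and $\Gamma_{k+1}=\begin{pmatrix}I&\Gamma_k\\0&I\end{pmatrix}$. On $\Gamma_{k+1}$, for $k\ge1$, the excess loss is $(\log_kt)^{-\Theta(1)}$.*

The condition in (i) is the total support condition for matrix scaling (Sinkhorn & Knopp, 1967). The family in (iii) follows the zigzag examples of arbitrary depth of Haiden et al. The pattern $\Gamma_3$ has seven entries in a $4\times4$ matrix.

**Proof:** Let $m=n$. If $\Gamma$ has a perfect matching, then $\theta\equiv\frac12$ solves level 1. The multipliers are $n/2$ times the doubly stochastic matrices supported on $\Gamma$. By Birkhoff's theorem, exactly the entries on perfect matchings settle, and the others stay open. Conversely, suppose that $\Gamma$ is connected and nothing freezes at level 1. Then $\theta$ is constant on rows and on columns, so $\lambda$ is a positive multiple of a doubly stochastic matrix, and a perfect matching exists. With Theorem 4 and Proposition 7 this proves (i).

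The patterns in (ii) and (iii) are triangular, so level 1 settles exactly the diagonal. From then on $\theta_a=-\theta'_a=\zeta_a$, and an open entry $(a,b)$ imposes $\zeta_a-\zeta_b\ge1$. In (ii) the solution at level 2 is $\zeta_a=(n+1)/2-a$. The first superdiagonal settles and all higher entries freeze.

In (iii), change the sign of the second half of $\zeta$. The programs at levels $2,3,\dots$ for $\Gamma_{k+1}$ then become those at levels $1,2,\dots$ for $\Gamma_k$, up to a constant factor in the objective. By induction, $\Gamma_k$ has depth $k$ and no frozen entry. ■

### 5.2. Separable Data

Freezing does not require noise, and it can cause ranking mistakes.

**Theorem 9** *For every $r>0$ and $\delta>0$ there is a separable training set of four triplets, with $m=2$ and $n=3$, on which f-AROMA errs with limiting frequency $0.49$ with probability at least $1-\delta$.*

On the same data the Perceptron makes finitely many mistakes. The theorem does not contradict the bound of Crammer & Chechik, which concerns a different mean update.

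**Proof:** For $0<\varepsilon\le1$, take the examples

$$X_+=E_{11}+\varepsilon E_{21},\qquad X_-=-E_{11}+\varepsilon E_{21},\qquad E_{22},\qquad E_{23},$$

with probabilities $0.5$, $0.49$, $0.005$ and $0.005$. The matrix $\varepsilon^{-1}E_{21}+E_{22}+E_{23}$ gives each of them margin $1$. Choose a large $s_0$ such that the sequence is regular from $s_0$ with probability at least $1-\delta$, and work on this event. We first study the linear variant. All constants below are uniform over this event and over $\varepsilon$.

For the pattern $\{11,21,22,23\}$, level 1 of (10) has the solution $\theta=(\frac25,\frac47)$ and $\theta'=(\frac35,\frac37,\frac37)$. The multipliers are $\lambda_{11}=\frac65$ and $\lambda_{22}=\lambda_{23}=\frac67$. Entry $21$ freezes, since $\frac47+\frac35=\frac{41}{35}$. In the flow built in Proposition 7, give this entry the weight $\frac65\varepsilon^2$. The data form is then that of the weights $\frac35,\frac35,\frac67,\frac67$ on our four examples.

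Each example is used on a constant fraction of the rounds. The log-determinant estimate therefore bounds its variance by $O(\log t/t)$, uniformly in $\varepsilon$. As in the proof of Theorem 2, the interpolated factors form an approximate flow with uniformly bounded total error, and with weights $\asymp1$ on the same four examples. Lemma 3 gives

$$v_t(E_{11})\asymp v_t(E_{22})\asymp v_t(E_{23})\asymp t^{-1},\qquad v_t(E_{21})\asymp t^{-41/35}.$$

So (7) holds uniformly, and the residuals are bounded by Lemma 5. By the Cauchy–Schwarz inequality, round $t$ changes $W_{21}$ by $O(t^{-41/70}t^{-1/2})=O(t^{-38/35})$. Hence $|W_{21}|\le C$ at all times.

The factor $\Omega_t$ stays diagonal, so each example changes only its own column of $W$. On a round with example $X_\sigma$, the change in $W_{11}$ is

$$\gamma_t(\sigma-W_{11})+O(\varepsilon\gamma_t)+O(\varepsilon t^{-38/35}),\qquad\gamma_t=\frac{v_{t-1}(E_{11})}{r+v_{t-1}(E_{11})}.$$

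It follows that $W_{11}=x_t+O(\varepsilon)$, where $x_0=0$ and $x_t=x_{t-1}+\gamma_t(\sigma-x_{t-1})$ on these rounds, with $x_t$ unchanged on the others.

By regularity and (7), epoch $s$ multiplies $x_t-\frac1{99}$ by $1-\Theta(1/s)$, up to an additive error $O(s^{-4/3})$. So $x_t\to\frac1{99}$ uniformly. Also $1-|x_t|\ge(r/(r+1))^t$, which controls the early rounds. Together these give $\sup_t|x_t|\le1-c$.

For small $\varepsilon$ we conclude that $\langle W_t,X_\pm\rangle<1$ for all $t$. The residuals of $E_{22}$ and $E_{23}$ start at $1$ and are only ever multiplied by factors $r/(r+v)\in(0,1)$. So f-AROMA updates on every round and coincides with the linear variant. For all large $t$ the margin of $X_-$ is $-\frac1{99}+O(\varepsilon)+o(1)<0$, while the other three margins are positive. ■

### 5.3. Crossed Updates

Theorem 2 suggests a remedy. Since only the span matters, it is enough to enlarge the span seen by the covariance. The covariance update needs no label, so we can pair the current query with the objects of the previous round.

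**Algorithm 1: f-AROMA with crossed updates**

**Initialize** $W_0=0$, $\Lambda_0=I$, $\Omega_0=I$

**For** $t=1,2,\dots$

- Draw $X_t=\mathbf q_t\mathbf p_t^\top$.
- If $\langle W_{t-1},X_t\rangle<1$, apply (2) and (3).
- If $t\ge2$, apply (3) to the current factors with $\mathbf q_t\mathbf p_{t-1}^\top$ in place of $X_t$.

The memory and the time per round remain $O(mn+m^2+n^2)$.

**Theorem 10** *On every finite training set, noisy or not, Algorithm 1 satisfies $\Delta(W_t)\le Ct^{-c}$ almost surely. On a separable set it almost surely makes finitely many mistakes.*

**Proof:** On a regular sequence the updates excite the span of all products $\mathbf q\mathbf p^\top$, where $\mathbf q$ and $\mathbf p$ come from any two examples. In suitable bases this span is a full rectangular pattern. By symmetry all its entries settle at level 1. Theorem 2 and the proof of Proposition 7 give (7) and $G_t\asymp I/t$ on $\mathcal X$. The proof of Theorem 4(a) now applies with $\log t$ in place of $\tau$, provided that $|\nabla L|^2\ge c\Delta$.

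This last inequality is a standard consequence of Hoffman's error bound. Let $\ell(W)$ be the vector of hinge residuals, so that $L=\frac12\|\ell\|_\mu^2$. The vectors that dominate some $\ell(W)$ form a polyhedron. Its point $\ell^*$ of least norm satisfies $\|\ell(W)-\ell^*\|_\mu^2\le2\Delta(W)$. The minimizers of $L$ are the solutions of the inequalities $1-\langle W,X\rangle\le\ell^*_X$.

The distance to a nonempty polyhedron is at most a constant times the largest violation of its inequalities (Hoffman, 1952). So $W$ lies within $C\sqrt{\Delta(W)}$ of a minimizer, and convexity gives $\Delta\le C|\nabla L|\sqrt\Delta$.

On a separable set $\min L=0$, and no mistake is possible once $L<\mu_{\min}/2$. ■

## 6. Summary

We showed that, under persistent excitation, the factored covariance of f-AROMA is determined up to constants by the span of its updates. On noisy training sets this span decides whether the algorithm learns. For sparsity patterns and interior minimizers, the excess loss decays as a power of $t$, as a power of an iterated logarithm, or not at all. Pairing each query with the previous objects restores a polynomial rate on every training set.

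The results are asymptotic, and their constants depend on the data and on the run. They are compatible with the fast convergence that Crammer & Chechik observed, since noisy data that span all matrices fall in the polynomial case. For training sets without noise we gave a counterexample and a remedy, but not an exact criterion.
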